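# Persistent rhythms and arbitrary slow dynamics in the mean-field generalized contact process with many stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the macroscopic equations of the $k$-stage generalized contact process on a periodic box in any dimension. The interaction is excitatory and symmetric, and the sustaining stationary state is linearly stable. We take $k$ large and $\lambda$ close to $1+k^{-1/2}$. Arbitrarily near any finite-range kernel we find an open set of kernels, depending on $k$, for which an open set of initial states oscillates forever with small amplitude. The intensities of finitely many Fourier modes can be made to follow any given inward-pointing Lipschitz vector field on a ball, to prescribed accuracy on every time window of prescribed length. This yields coexisting rhythms, slowly modulated rhythms and topological horseshoes. A Baire-generic kernel reproduces every such field for suitable $k$ and $\lambda$.

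*Keywords:* generalized contact process, integrate-and-fire neurons, mean field, explosive resonance, multistability, chaos

## 1. Introduction

We consider the generalized contact process of Chariker and Lebowitz [3]. Each site of a lattice carries a voltage, or a stage of infection, with values $0,1,\dots,k$. A site in state $k$ is reset to $0$ at rate one. Until then it pushes the sites around it up by one step at a time, at a total rate $k\lambda$ distributed according to a symmetric Kac kernel $J$. The hydrodynamic limit was derived in [4].

The spatially uniform macroscopic equations were solved in [3]. For $\lambda>1$ the activity either dies out or tends to a sustaining stationary state. It was also shown there that this state is linearly stable for every $k$ and $J$, and that for $k=1$ it attracts all nonzero initial states, uniform or not. Rhythms were proposed in [3] as a subject for an extended model containing inhibitory sites.

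This agrees with the usual picture of oscillations in integrate-and-fire networks, in which a stationary state loses linear stability, often through inhibition or delay (e.g., [2], [5], [12]). Waves coexisting with a stable rest state were studied for leaky neurons with synaptic currents in [1]. The present model has no inhibition, leak or transmission delay, and its sustaining state never becomes unstable.

We show that its long-time behavior can nevertheless approximate any finite-dimensional flow. The mechanism is as follows. For large $k$ and $\lambda$ near $1$, the sustaining state carries weakly damped waves, whose frequencies are controlled by the Fourier coefficients of $J$. Four such waves can be tuned so that their interaction amplifies all four. Nonlinear frequency shifts then stop the growth, which produces a self-sustained oscillator. Many of these oscillators can be coupled through the same kernel. Although $J$ is symmetric, the effective couplings between them need not be, and they can be prescribed freely.

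Several ideas come from other settings.

- Explosive four-wave interaction was described by Safdi and Segur [11], and resonant growth in systems of conservation laws by Joly, Métivier and Rauch [8].
- Building a prescribed dynamics into an infinite-dimensional equation goes back to Poláčik [10] and Vakulenko [14]. See also the quadratic circuits of Tao [13].
- We use weakly coupled saddle-node points as in Hoppensteadt and Izhikevich [7], and hidden units as in Funahashi and Nakamura [6].

What has to be shown here is that the fixed quadratic nonlinearity of the contact process, with an even nonnegative kernel, supplies these ingredients, and that they control the full equations for all time.

## 2. Macroscopic Equations

Let $\Lambda\subset\mathbb R^d$, $d\ge1$, be a periodic cube of side $L$. The fractions $v_j(x,t)$ of sites in state $j$ satisfy

$$
\begin{aligned}
\partial_tv_0&=v_k-k\lambda (J*v_k)\,v_0,\\
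\partial_tv_j&=k\lambda (J*v_k)\,(v_{j-1}-v_j),\qquad 0<j<k,\\
\partial_tv_k&=-v_k+k\lambda (J*v_k)\,v_{k-1},
\end{aligned}\tag{1}
$$

with $v_j\ge0$ and $\sum_jv_j=1$. The sustaining state is $\bar v_k=(\lambda-1)/\lambda$ and $\bar v_j=1/(k\lambda)$ for $j<k$.

Fix a range $0<r_0<L/2$. Let $\mathcal J$ be the set of even probability densities supported in $|x|\le r_0$, with the $L^1$ distance. For $\xi\in(2\pi/L)\mathbb Z^d$ we write $\hat J(\xi)=\int J(x)\cos(\xi\cdot x)\,dx$, and $\hat u(\xi)$ for the Fourier coefficients of a field $u$. Initial states are taken in the Wiener algebra $\mathcal A$, with norm $\sum_\xi|\hat u(\xi)|$. A set that is open in $\mathcal A$ is also open in $H^s$ for $s>d/2$.

Let $\mathbb B$ be the closed unit ball of $\mathbb R^N$. A Lipschitz field $f:\mathbb B\to\mathbb R^N$ is *inward* if $y\cdot f(y)<0$ for $|y|=1$. Its flow is denoted by $\Phi_\sigma$, $\sigma\ge0$.

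We say that (1) *reproduces $f$ to accuracy $\eta$* if there are nonzero wave vectors $\xi_1,\dots,\xi_N$, positive constants $a_i,a_i',t_0$, and an open set $\mathcal U$ of initial states such that the quantities

$$Y_i(t)=a_i\,|\hat v_k(\xi_i,t)|^2-a_i',\qquad i=1,\dots,N,$$

have the following two properties.

(a) For every solution starting in $\mathcal U$ and all $t\ge0$, we have $Y(t)\in\mathbb B$ and

$$\big|Y(t+\sigma t_0)-\Phi_\sigma(Y(t))\big|\le\eta\qquad\text{for }0\le\sigma\le1/\eta.\tag{2}$$

(b) There is a continuous map $y\mapsto v^y$ from $\mathbb B$ to $\mathcal U$ such that the solution starting at $v^y$ has $|Y(0)-y|\le\eta$.

**Theorem.** *Let $J_0\in\mathcal J$, let $f$ be inward, and let $0<\eta<1$. For every sufficiently large $k$ there is a smooth $J_k\in\mathcal J$ with $\|J_k-J_0\|_1<\eta$ such that (1) reproduces $f$ to accuracy $\eta$ whenever*

$$J\in\mathcal J,\qquad\|J-J_k\|_1<k^{-1},\qquad|\lambda-1-k^{-1/2}|<k^{-3/2}.\tag{3}$$

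*The $\xi_i$ do not depend on $k$, and $t_0$ is a constant multiple of $k^{3/2}$. There is a constant $C$, independent of $k$, such that every solution starting in $\mathcal U$ satisfies*

$$\sup_x\Big|\frac{v_k(x,t)}{\bar v_k}-1\Big|\le Ck^{-1/2},\qquad\frac{|\hat v_k(\xi_i,t)|}{\bar v_k}\ge C^{-1}k^{-1/2}\qquad\text{for all }t\ge0.\tag{4}$$

*The argument of $\hat v_k(\xi_i,t)$ tends to infinity with $t$. In particular, these solutions neither die out nor converge to a stationary state.*

**Corollary.** *There is a residual set of kernels $J\in\mathcal J$ with the following property. For every $N$, every inward $f$ and every $\eta>0$, there are infinitely many $k$ for which (1), with kernel $J$ and $\lambda=1+k^{-1/2}$, reproduces $f$ to accuracy $\eta$.*

Section 3 describes the equations near the sustaining state. Section 4 treats a finite system of amplitude equations, and Section 5 constructs the kernel. The proofs are completed in Section 6.

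## 3. Response of the Sustaining State

Put $\mu=k^{-1/2}$ and assume the condition on $\lambda$ in (3). Let $\rho(t)$ be the spatial mean of $v_k$. As in the uniform case treated in [3], we change time by $d\tau=\lambda\rho\,dt$. Write

$$v_k=\rho(1+w),\qquad v_j=\frac{1+q_j}{k\lambda}\quad(j<k),\qquad R=1+J*w,$$

so that $w$ has spatial mean zero. Then (1) becomes

$$\partial_\tau q_0=k(w-J*w-Rq_0),\qquad\partial_\tau q_j=kR\,(q_{j-1}-q_j).\tag{5}$$

Set $G=[k(\lambda-1)]^{-1}\sum_{j<k}q_j$, and let $\bar G$ be its spatial mean. The condition $\sum_jv_j=1$ gives

$$v_k=\bar v_k(1-G),\qquad\rho=\bar v_k(1-\bar G),\qquad w+G=\bar G(1+w).\tag{6}$$

Let $\Theta$ be a Gamma variable with mean $1$ and standard deviation $\mu$. Its density and tail are

$$p(\sigma)=\frac{k^k\sigma^{k-1}e^{-k\sigma}}{(k-1)!},\qquad\Psi(\sigma)=e^{-k\sigma}\sum_{j<k}\frac{(k\sigma)^j}{j!}.$$

If $w$ is given and small at all earlier times, the bounded solution of (5) yields

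$$G(\tau)=\frac1\mu\int_0^\infty\Psi\big(\sigma+\zeta(\tau,\sigma)\big)\,Bw(\tau-\sigma)\,d\sigma,\qquad\zeta(\tau,\sigma)=\int_0^\sigma J*w(\tau-\sigma')\,d\sigma'.\tag{7}$$

Here $Bw=\mu(\lambda-1)^{-1}(w-J*w)$. We denote the eigenvalues of $B$ by $b(\xi)$, and put $\beta(\xi)=1/b(\xi)$ for $\xi\ne0$.

The linear part of $G$ is $KBw$, where

$$Ku(\tau)=\mu^{-1}\,\mathbb E\int_0^\Theta u(\tau-\sigma)\,d\sigma.$$

The Laplace symbol of $K$ is $\hat K(z)=(1-\hat p(z))/(\mu z)$, with $\hat p(z)=(1+z/k)^{-k}$.

**Lemma 1.** *Fix $b_0>0$. Let $b\in[b_0,3]$ and $\beta=1/b$. The operator $1+bK$, acting on bounded functions on a half-line $(-\infty,\tau_*]$, is inverted by convolution with a finite measure $H_b$ on $[0,\infty)$. For each $n_0\ge1$ and all small $\mu$,*

$$H_b=\sum_{0<|n|\le n_0}c_ne^{z_n\tau}d\tau+\tilde H_b,\qquad\|\tilde H_b\|\le\frac{C}{\mu\sqrt{n_0}},\qquad\|H_b\|\le\frac C\mu .\tag{8}$$

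*The norms are total variations, and $C$ depends only on $b_0$. The $z_n$ are zeros of $1+b\hat K$, the $c_n$ are the residues of its reciprocal, and*

$$z_n=2\pi in(1-\mu\beta+\mu^2\beta^2)-2\pi^2n^2\mu^2(1+\beta^2)+O(\mu^3),\qquad c_n=2\pi in\beta\mu+O(\mu^2).\tag{9}$$

*Proof.* Put $h_0=\mu z/(\mu z+b)$ and $P=b\hat p/(\mu z+b)$. Then

$$\frac1{1+b\hat K}=h_0+h_1,\qquad h_1=\frac{h_0P}{1-P}.$$

We have $|P|<1$ for $\operatorname{Re}z\ge0$, $z\ne0$, and the singularity at $0$ is removable. So this rational function is the transform of a finite measure. The part $h_0$ has total variation $2$.

On bounded sets $P\to e^{-z}$ as $\mu\to0$. The poles there are therefore simple and lie near $2\pi in$, $n\ne0$. Expanding $\hat p(z)=1+\mu\beta z$ gives (9).

To estimate the rest we use Carlson's inequality $\|u\|_1^2\le C\|\hat u\|_2\|\hat u'\|_2$ and a smooth partition of the axis $z=i\nu$.

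*Low frequencies.* In the rectangle $|\operatorname{Re}z|\le1$, $|\operatorname{Im}z|\le2\pi n_0+3$, the function $h_1-\sum c_n/(z-z_n)$ is holomorphic. It is $O(\mu)$ by the maximum principle. On $|\nu|\ge2\pi n_0+1$ the subtracted terms are $O(\mu)$ in $H^1$. These pieces contribute $O(\mu)$, with a constant depending on $n_0$.

*Intermediate frequencies.* Consider a dyadic piece $|\nu|\asymp A$ with $n_0\le A\le2/\mu$. There $1-|P|\ge c\mu^2A^2$, the modulus $|P|$ is bounded below, and $\arg P$ has derivative close to $-1$. Put $D=\mu^2A^2+\operatorname{dist}(\arg P,2\pi\mathbb Z)$. Then

$$|h_1|\le C\mu A/D,\qquad|h_1'|\le C\mu A/D^2.$$

The two $L^2$ norms are at most $CA^{1/2}$ and $CA^{1/2}(\mu A)^{-2}$. So this piece contributes at most $C\mu^{-1}A^{-1/2}$.

*High frequencies.* For $|\nu|\ge1/\mu$, both $h_1$ and $h_1'$ are bounded by $C/(\mu|\nu|)$. This contributes $C\mu^{-1/2}$.

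Summing gives the bound on $\tilde H_b$. The bound on $H_b$ follows on taking $n_0=1$. ∎

**The quadratic term.** For fields on $\Lambda\times(-\infty,\tau_*]$ we use the norms

$$\|u\|=\sum_\xi\sup_{\tau\le\tau_*}|\hat u(\xi,\tau)|,\qquad\|u\|_K=\|u\|+\|Ku\|.$$

The first is an algebra norm. Since $\mathbb E|\sigma-\Theta|\le\mu+|\sigma-1|$, we have

$$\Big\|\int_0^\sigma u(\cdot-\sigma')\,d\sigma'\Big\|\le(\mu+|\sigma-1|)\,\|u\|_K.\tag{10}$$

Hence the bilinear form

$$Q(u,u')=\mu^{-1}\,\mathbb E\Big[Bu'(\tau-\Theta)\int_0^\Theta J*u(\tau-\sigma)\,d\sigma\Big]$$

satisfies $\|Q(u,u')\|\le C\|u\|_K\|u'\|$.

**Lemma 2.** *If $\|w\|_K=O(\mu)$, then the function $G$ in (7) equals $KBw-Q(w,w)+O(\mu^3)$ in the norm $\|\cdot\|$.*

*Proof.* By Stirling's formula, $|p(y)|\le C\mu^{-1}|ye^{1-y}|^{k-1}|e^{1-y}|$ for complex $y$. Now $\log(ye^{1-y})=-\frac12(y-1)^2+O(|y-1|^3)$ near $1$, and $\sigma e^{1-\sigma}\le e^{-c|\sigma-1|}$ for real $\sigma\ge0$ away from $1$. So for some small $c>0$,

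$$|p(y)|\le C\mu^{-1}e^{-c|\sigma-1|/\mu}\qquad\text{if }\sigma\ge0\text{ and }|y-\sigma|\le c(\mu+|\sigma-1|).$$

By (10), $\|\zeta(\cdot,\sigma)\|$ is $O(\mu)$ times the radius of this disc. Cauchy's estimates for the Taylor series of $\Psi$ then give

$$\|\Psi(\sigma+\zeta)-\Psi(\sigma)+p(\sigma)\zeta\|\le C\mu\,(\mu+|\sigma-1|)\,e^{-c|\sigma-1|/\mu}.$$

The right side has integral $O(\mu^3)$, and $\mu^{-1}\|Bw\|=O(1)$. ∎

## 4. The Amplitude Equations

A *network* consists of a finite set $\mathcal E$ of pairwise linearly independent integer vectors and two linear forms, $n$ and $\Omega$. The form $n$ is integer valued and does not vanish on $\mathcal E$. For $e\in\pm\mathcal E$ put

$$\beta_e=\frac{\Omega(e)}{n(e)},\qquad g_e=\beta_e(\beta_e-1),\qquad\gamma_e=\pi n(e)^2(1+\beta_e^2).$$

We shall see in Section 6 that the waves selected by the kernel obey

$$\dot U_e=-(\gamma_e+id_e)U_e-i\,n(e)\sum_{p+q=e}g_pU_pU_q .\tag{11}$$

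The sum is over ordered pairs in $\pm\mathcal E$, and $U_{-e}=\overline{U_e}$. The real *detunings* $d_e=-d_{-e}$ are at our disposal.

A compact set $\mathcal D$ is a *trap* for a system $\dot y=V(y)$ if, for some $\epsilon>0$, every Lipschitz curve with $|\dot y-V(y)|\le\epsilon$ that starts in $\mathcal D$ remains in $\mathcal D$.

Fix a small $\eta_1>0$. We say that the system *simulates* $f$ if it has a trap $\mathcal D$, a smooth map $X:\mathcal D\to(1-\eta_1)\mathbb B$, a constant $c>0$ and a continuous map $\iota:\mathbb B\to\operatorname{int}\mathcal D$ such that

$$|c^{-1}DX\cdot V-f(X)|<\eta_1\ \text{ on }\mathcal D,\qquad X(\iota(y))=(1-2\eta_1)y.$$

This property survives small changes of $V$, changes of coordinates, and the addition of angles that do not enter the equations for $y$.

We shall also use the following *slaving argument*. Adjoin variables $z$ in a ball $|z|\le\varrho$. Suppose that $|z|^2$ is strictly decreasing on the boundary of this ball, and that the new $\dot y$ is sufficiently close to $V(y)$ after a constant change of time scale. Then $\mathcal D\times\{|z|\le\varrho\}$ is a trap. The enlarged system simulates $f$ with the same $X$, and with $\iota$ extended by $z=0$.

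**Proposition.** *Given $f$ and a small $\eta_1$, there is a set $\mathcal E$ with the following property. For every $\theta>0$ there are forms $n,\Omega$ and detunings $d_e$ such that:*

- *$\Omega$ is injective on rational vectors, and $1<\beta_e<1+7\theta$ for all $e$;*
- *system (11) simulates $f$;*
- *for $i\le N$ there are $e^i\in\mathcal E$ and positive constants $\alpha_i,\alpha_i'$ such that, on the trap, $U_{e^i}\ne0$ and the vector $(\alpha_i|U_{e^i}|^2-\alpha_i')_{i}$ is within $\eta_1/2$ of $X$.*

We prove this in five steps.

**Step 1: coupled saddle-nodes.** For suitable $M$, $\delta_\alpha$ and $s_{\alpha\alpha'}$, the system

$$\dot y_\alpha=\delta_\alpha-y_\alpha^2+\sum_{\alpha'\ne\alpha}s_{\alpha\alpha'}y_{\alpha'},\qquad\alpha=1,\dots,M,\tag{12}$$

simulates $f$ with $X=(y_1,\dots,y_N)$.

To see this, note that $(1-\eta_1)\mathbb B$ is a trap for $f$. The functions $\sqrt{1+\ell}$, with $\ell$ linear and $|\ell|\le\frac12$ on $\mathbb B$, span a dense subspace of $C(\mathbb B)$. Indeed, differentiating $\sqrt{1+t\ell}$ at $t=0$ produces every power of $\ell$. So we can approximate $f_i(X)+X_i^2$ uniformly by sums $\sum_jw_{ij}\sqrt{1+\ell_j(X)}$. Consider

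$$\dot X_i=-X_i^2+\sum_jw_{ij}u_j,\qquad\dot u_j=A\big(1+\ell_j(X)-u_j^2\big).$$

For large $A$ the slaving argument applies to $z_j=u_j-\sqrt{1+\ell_j(X)}$. In the variables $X_i$ and $Au_j$ this system has the form (12).

**Step 2: the network.** We use one quartet of waves for each variable in (12). Let $e_1^\alpha,e_2^\alpha,e_3^\alpha$ be the standard basis of $\mathbb Z^{3M}$, and put $e_4^\alpha=e_1^\alpha+e_2^\alpha-e_3^\alpha$. These $4M$ vectors are called *primary*. The set $\mathcal E$ consists of them and of the following *auxiliary* vectors:

(i) in each quartet, $e_1+e_2=e_3+e_4$, $\ e_1-e_3=e_4-e_2$ and $e_2-e_3=e_4-e_1$;

(ii) in each quartet, $e_1-e_2$, $\ e_1+e_3$, $\ e_2+e_3$ and $e_1+e_4$;

(iii) for $\alpha<\alpha'$, the vectors $e_1^\alpha+e_1^{\alpha'}$ and $e_1^\alpha+e_3^{\alpha'}$.

All these vectors are pairwise independent. Those in (ii) and (iii) are sums of two signed primary vectors in only one way. Primary vectors have odd coordinate sum and auxiliary ones have even sum. So each relation $p+q=e$ involves either two primary vectors or none.

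For an auxiliary $c$, let $S_c(x)=\sum_{p+q=c}g_px_px_q$, summed over signed primary $p,q$. Choose nonzero real numbers $\kappa_c=\kappa_{-c}$, and set

$$d_c=An(c)/\kappa_c,\qquad U_p=\sqrt A\,x_p\quad(p\text{ primary}).$$

For large $A$ we expect $U_c\approx-\kappa_cS_c(x)$. This leads to the cubic system

$$\dot x_p=-(\gamma_p+id_p)x_p+i\,n(p)\sum_{c+q=p}\kappa_c(g_c+g_q)S_c(x)\,x_q,\tag{13}$$

which is justified in Step 5. In Steps 3 and 4 the $\kappa_c$ are arbitrary real numbers.

Write $I_p=|x_p|^2$. The cubic terms in (13) are of two kinds. First, each relation $c=\pm p\pm q$ adds to the frequency of $x_p$ the amount

$$n(p)\,\kappa_c\,(g_c+g_q)(g_p+g_q)\,I_q .\tag{14}$$

Second, the vectors (i) produce *exchange* terms. Within a quartet these are

$$in_1V_1\bar x_2x_3x_4,\qquad in_2V_2\bar x_1x_3x_4,\qquad in_3V_3x_1x_2\bar x_4,\qquad in_4V_4x_1x_2\bar x_3,$$

in the equations for $x_1,\dots,x_4$ respectively. Here $n_p=n(e_p)$ and

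$$V_p=\sum_{c\text{ in (i)}}\kappa_c\,(g_c+g_q)(g_r+g_{r'}),\tag{15}$$

where $\{p,q\},\{r,r'\}$ is the splitting of the quartet given by $c$.

**Step 3: all four waves can gain together.** We show that $V$ can be given the signs $(+,+,-,-)$. For a large integer $m$ take, in every quartet,

$$(n_1,n_2,n_3)=(2m+1,\,2m-1,\,m),\qquad\beta_1=\beta_2=1+3\theta,\qquad\beta_3=1.$$

Then $n_4=3m$ and $\beta_4=1+4\theta$. The vectors $e_1\pm e_2$ have $\beta=1+3\theta$. The vectors $e_1-e_3$ and $e_2-e_3$ have $\beta\to1+6\theta$ as $m\to\infty$. The remaining values of $\beta$ are averages of primary ones.

Put $g(j)=j\theta(1+j\theta)$, and let

$$V^0=\big(g(4),\ g(4),\ g(3)+g(4),\ g(3)\big).$$

By (15), the vector $e_1+e_2$ contributes $2g(3)V^0$ per unit of $\kappa_c$. In the limit $m\to\infty$, the other two vectors in (i), with equal unit weights, contribute

$$2\big(g(3)+g(6)\big)V^0+\Big[2g(3)g(6)-g(4)\big(g(3)+g(6)\big)\Big](1,1,0,0).$$

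The square bracket equals

$$\theta^2\big[36(1+3\theta)(1+6\theta)-4(1+4\theta)(9+45\theta)\big]=-72\,\theta^4\ne0 .$$

So the possible vectors $V$ include every combination of $(1,1,0,0)$ and the positive vector $V^0$. One of these has signs $(+,+,-,-)$.

The signs persist for large finite $m$ and under a small change of $\Omega$. We make such a change so that $\beta_3>1$ and the values of $\Omega$ on the basis are rationally independent. Now all $\beta_e$ lie in $(1,1+7\theta)$, all $g_e$ are positive, and $c_p:=n_p|V_p|>0$.

**Step 4: a quartet as a saddle-node.** In one quartet write

$$i\bar x_1\bar x_2x_3x_4=F(1+iT),\qquad F,T>0,\qquad F^2(1+T^2)=I_1I_2I_3I_4 .$$

Let $\omega_p$ be $-d_p$ plus all the shifts (14), and put $\Delta=\omega_3+\omega_4-\omega_1-\omega_2$. This is an affine function of the intensities. By (13), the angle $\arctan T$ has derivative $\Delta-FT\sum_pc_p/I_p$. With $\Gamma=\gamma_1+\dots+\gamma_4$ we obtain the closed equations

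$$\dot I_p=2(c_pF-\gamma_pI_p),\qquad\dot F=FT\,(h-\Delta),\qquad h(I,F)=\frac1T\Big[(1+T^2)F\sum_p\frac{c_p}{I_p}-\Gamma\Big].\tag{16}$$

We need to know how much of $\Delta$ can be prescribed.

- Its constant term is free, through the $d_p$.
- By (14), the vectors (ii) change the coefficients of $(I_1,I_2,I_3,I_4)$ in $\Delta$ along vectors with signs $(-,-,0,0)$, $(+,0,-,0)$, $(0,+,-,0)$ and $(+,0,0,-)$. Any four vectors with these signs are independent, since the two nonzero terms of their determinant have the same sign. So these four coefficients are free.
- Consider two quartets, each restricted to the line $I_p=c_pF/\gamma_p$. The vectors (iii) change the coefficient of $F_{\alpha'}$ in $\Delta_\alpha$ and that of $F_\alpha$ in $\Delta_{\alpha'}$ along vectors with signs $(-,-)$ and $(-,+)$. So these two coefficients are free, and can be chosen independently.

None of these choices affects the $c_p$.

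On the line $I_p=c_pF/\gamma_p$ we have

$$h=\Gamma T=\Gamma\sqrt{\Pi F^2-1},\qquad\Pi=\prod_pc_p/\gamma_p .$$

This function of $F$ has negative second derivative. Moreover $\partial_Fh=0$ on the line, as one checks from $\partial_FT=-(1+T^2)/(FT)$.

Let $F_*$ correspond to the point of the line where $T=1$. The first-order Taylor polynomial of $h$ at this point involves only the $I_p$, so we may take $\Delta$ equal to it. Then $FT(h-\Delta)$ vanishes to second order at the point. Along the line it equals $-a(F-F_*)^2+O(|F-F_*|^3)$, with $a>0$.

Now introduce variables $y$ and $z_p$ by

$$F=F_*+\varepsilon y/a,\qquad I_p=c_pF/\gamma_p+\varepsilon z_p .$$

Using the free constant and the couplings (iii), add to $\Delta_\alpha$ an affine function of the intensities that equals

$$-\frac{\varepsilon^2}{aF_*}\Big(\delta_\alpha+\sum_{\alpha'\ne\alpha}s_{\alpha\alpha'}y_{\alpha'}\Big)\qquad\text{when }z=0 .$$

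On bounded sets, (16) becomes

$$\dot y_\alpha=\varepsilon\Big(\delta_\alpha-y_\alpha^2+\sum_{\alpha'\ne\alpha}s_{\alpha\alpha'}y_{\alpha'}+O(|z|+\varepsilon)\Big),\qquad\dot z_p=-2\gamma_pz_p+O(\varepsilon).$$

Choose $\varrho$ small and then $\varepsilon$ small. The slaving argument shows that (13) simulates $f$. The three remaining phases of each quartet do not enter (16). Finally, for $i\le N$,

$$X_i=\frac a\varepsilon\Big(\frac{\gamma_1}{c_1}I_1^i-F_*\Big)+O(\varrho),$$

which gives the last assertion of the Proposition with $e^i=e_1^i$.

**Step 5: elimination of the auxiliary waves.** Change the $\kappa_c$ slightly so that they are nonzero and the numbers $|n(c)/\kappa_c|$ are distinct. Put $\zeta_c=U_c+\kappa_cS_c(x)$. In these variables (11) consists of (13), with an error linear in $\zeta$, together with

$$\dot\zeta_c=-i\,\frac{An(c)}{\kappa_c}\,\zeta_c+P_c(x,\zeta).$$

Both that error and the polynomials $P_c$ are independent of $A$. Differentiating $S_c$ along the flow gives

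$$\frac{\partial P_c}{\partial\zeta_c}=-\gamma_c-i\kappa_c\sum_{p+q=c}n(p)(g_p+g_q)(g_c+g_q)|x_q|^2 ,$$

whose real part is $-\gamma_c$.

The signed fast frequencies are nonzero and distinct. Hence a substitution

$$\zeta_c'=\zeta_c+A^{-1}\Big(\phi_c(x)+\sum_{c'\ne c}\phi_{cc'}(x)\zeta_{c'}\Big)$$

removes the constant and the off-diagonal linear terms of $P_c$, up to $O(A^{-1})$. It follows that

$$\tfrac{d}{ds}|\zeta'|^2\le-2\big(\min_c\gamma_c\big)|\zeta'|^2+C|\zeta'|^3+CA^{-1}|\zeta'| .$$

The slaving argument applies to $\zeta'$, with a small radius and large $A$. This proves the Proposition. ∎

## 5. Choice of the Kernel

Fix $\eta_1$, small in terms of $\eta$ and the Lipschitz constant of $f$. Apply the Proposition with $\theta=\eta/(300|\mathcal E|)$.

Let $\chi\in\mathcal J$ be smooth. Approximating $J_0$ by a smooth kernel and mixing with $\chi$, we find a smooth $J_1\in\mathcal J$ with $J_1\ge\eta\chi/8$ and $\|J_1-J_0\|_1<\eta/2$.

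For a large integer $P$, assign to $l\in\mathbb Z^{3M}$ the wave vector

$$\xi(l)=\frac{2\pi}L\Big(\sum_il_iP^i,\,0,\dots,0\Big).$$

For each fixed $l\ne0$, $|\xi(l)|\to\infty$ as $P\to\infty$. So $\hat J_1(\xi(e))\to0$, and the functions $\cos(\xi(e)\cdot x)$, $e\in\mathcal E\cup\{0\}$, become orthogonal for the weight $\chi$. For large $P$ there is therefore a combination $h$ of these functions such that $J_*=J_1+\chi h$ satisfies

$$\int J_*=1,\qquad\hat J_*(\xi(e))=1-1/\beta_e\quad(e\in\mathcal E),\qquad\sup|h|<\eta/16 .\tag{17}$$

The last bound holds because $\sup|h|\le14|\mathcal E|\theta+o(1)$. Then $J_*\in\mathcal J$. We also take $P$ so large that $\xi$ is injective on sums of at most two vectors of $\pm\mathcal E$. Put $\beta_*(\xi)=1/(1-\hat J_*(\xi))$ for $\xi\ne0$.

**Lemma 3.** *A smooth even $h$ satisfying (17) can be chosen so that the following holds. Let $e\in\pm\mathcal E$. Let $\xi'$, $\xi''=\xi'+\xi(e)$, $n'$ and $n''=n'+n(e)$ all be nonzero. Then*

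$$\Omega(e)+n'\beta_*(\xi')-n''\beta_*(\xi'')\ne0,\tag{18}$$

*unless $(\xi',n')=(\xi(p),n(p))$ with both $p$ and $e+p$ in $\pm\mathcal E$. For bounded $n'$, the nonzero values of (18) are bounded away from zero.*

*Proof.* Suppose first that $\xi'=\xi(p)$ and $\xi''=\xi(q)$ with $p,q\in\pm\mathcal E$. Then $q=e+p$. Since $\Omega$ is injective on rational vectors, the vanishing of (18) means that

$$\Big(\frac{n'}{n(p)}-1\Big)p=\Big(\frac{n''}{n(q)}-1\Big)q .$$

The vectors $p$ and $q$ are independent, so $n'=n(p)$.

Otherwise (18) involves a Fourier coefficient not fixed by (17), and it depends on it nontrivially. This is so even if $\xi''=-\xi'$, because $n'\ne n''$. The functionals $h\mapsto\int\chi h\cos(\xi\cdot x)\,dx$ are linearly independent for distinct pairs $\pm\xi$. Hence (18) fails only on a closed nowhere dense set of the smooth even $h$ satisfying (17). There are countably many such conditions, so Baire's theorem provides $h$.

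As $|\xi'|\to\infty$, the left side of (18) tends to $n(e)(\beta_e-1)\ne0$. This gives the last assertion. ∎

Finally we set the detunings. Define $\beta_e'$ by $d_e=n(e)(\beta_e'-\beta_e^2)$. Let $J_k=J_*+\mu\chi h'$, where $h'$ is the combination of the same cosines for which

$$\int\chi h'=0,\qquad\widehat{\chi h'}(\xi(e))=\beta_e'/\beta_e^2 .$$

For large $k$, $J_k\in\mathcal J$ and $\|J_k-J_0\|_1<\eta$.

Under (3), the eigenvalues $b(\xi)$, $\xi\ne0$, lie in a fixed interval $[b_0,3]$. Moreover $\beta(\xi)=\beta_*(\xi)+O(\mu)$ uniformly in $\xi$, and $\beta(\xi(e))=\beta_e+\mu\beta_e'+O(\mu^2)$. By (9), the root with wave vector $\xi(e)$ and index $n(e)$ is

$$z_e=i\nu(e)-2\pi\mu^2(\gamma_e+id_e)+O(\mu^3),\qquad\nu(e)=2\pi\big(n(e)-\mu\Omega(e)\big).\tag{19}$$

Note that $\nu$ is linear in $e$.

## 6. Solution of the Macroscopic Equations near the Sustaining State

We now prove the Theorem. Let $\mathcal D,X,\iota$ be given by the Proposition. We shall choose a small $\delta$, then a large $n_0\ge\max|n(e)|$, and then a small $\mu$. Constants $C$ are independent of all three. Constants in $O(\cdot)$ may depend on $n_0$.

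**The initial states.** For $y\in\mathbb B$ let $U^0=\iota(y)$, and prescribe a fictitious past

$$w(x,\tau)=\mu\sum_{e\in\pm\mathcal E}\beta_eU_e^0\exp\big(i\xi(e)\cdot x+i\tau\operatorname{Im}z_e\big),\qquad\tau<0 .\tag{20}$$

Let $q^y$ be the value at $\tau=0$ of the bounded solution of (5) driven by (20). Let $v^y$ be the corresponding state, with $v_k$ given by (6).

The past (20) has $\|w\|_K=O(\mu)$. So $q^y=O(\mu)$, and $G(0)=O(\mu)$ by Lemma 2. Thus $v^y$ is smooth and positive, and it depends continuously on $y$.

Let $\mathcal U$ be the set of states for which $q$ is within a small $\mathcal A$-distance, depending on $k$, of some $q^y$. For a solution starting in $\mathcal U$ we join its $w$ to the past (20), allowing a jump at $\tau=0$.

Then (7) holds for $\tau\ge0$, up to the free evolution of $q(0)-q^y$ under (5). That evolution consists of polynomials in $\int_0^\tau R$ multiplied by $\exp(-k\int_0^\tau R)$. As long as $\|w\|=O(\mu)$, it decays exponentially in $\mathcal A$ together with its time derivative. Taking $\mathcal U$ thin enough, its contribution to $G$ has norm at most $\mu^3$.

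**Decomposition into waves.** Put $\varphi=w+KBw$. By Lemma 1, $\hat w(\xi)=H_{b(\xi)}*\hat\varphi(\xi)$. For $\xi\ne0$ and $0<|n|\le n_0$ define the *wave*

$$a_{\xi,n}(\tau)=c_n\int_{-\infty}^\tau e^{z_n(\tau-\tau')}\hat\varphi(\xi,\tau')\,d\tau',$$

where $c_n$ and $z_n$ correspond to $b(\xi)$. The *network waves* are $a_e=a_{\xi(e),n(e)}$, $e\in\pm\mathcal E$. Write

$$W=\sum_ea_e\,e^{i\xi(e)\cdot x},\qquad u=w-W,\qquad a_e=\mu\beta_e\,U_e(s)\,e^{i\nu(e)\tau},\qquad s=2\pi\mu^2\tau .$$

For $\tau<0$ these quantities are explicit. We have

$$\hat\varphi(\xi(e))=\big(1+b\hat K(i\operatorname{Im}z_e)\big)\,\hat w(\xi(e))=O(\mu^2).$$

Since $c_n$ is the residue at $z_n$, it follows that $a_e=(1+O(\mu^2))\hat w(\xi(e))$. The other waves are $O(\mu^3)$. Hence $U(0)=U^0+O(\mu)$. By (6) and Lemma 2, the jump of $w$ at $0$ is $O(\mu^2)$. So $u=O(\mu^2)$ up to and including $\tau=0$.

Let $M_1=1+\max_{\mathcal D}|U|$. Suppose that, up to time $\tau_*$,

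$$|U|\le M_1,\qquad\|u\|\le\delta\mu,\qquad\|w\|_K\le M_0\mu,\tag{21}$$

where $M_0$ is a large constant depending only on $M_1$, the network and $b_0$. These bounds hold strictly at $\tau_*=0$, and the quantities in them are continuous in $\tau_*$. We show that they always hold strictly. Since (5) is linear in $q$ for given $w$, this also shows that the solution exists in $\mathcal A$ for all time.

By (6) and Lemma 2, $\bar G=O(\mu^2)$ for $\tau\ge0$, and

$$\varphi=Q(w,w)-\overline{Q(w,w)}+O(\mu^3)\quad(\tau\ge0),\qquad\|\varphi\|\le C\mu^2 .\tag{22}$$

Here the bar denotes the spatial mean. Since $Kw=B^{-1}(\varphi-w)$, the first two bounds in (21) give $\|w\|_K\le M_0\mu/2$, if $M_0$ was chosen large enough.

**The forcing.** Put $\varphi_\xi=\mu^{-2}\sup|\hat\varphi(\xi)|$, so that $\sum_\xi\varphi_\xi\le C$. A wave $a$ with wave vector $\xi$ and root $z$ satisfies

$$a=O(\mu\varphi_\xi),\qquad\partial_\tau a=za+O(\mu^3\varphi_\xi).\tag{23}$$

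Therefore $a(\tau-\sigma)=e^{-z\sigma}a(\tau)+O(\sigma e^\sigma\mu^3\varphi_\xi)$. As $\hat K(z)=-\beta(\xi)$, this gives

$$Ka=-\beta(\xi)a+O(\mu^2\varphi_\xi).$$

Let $\tilde u=\tilde H*\varphi$ be the part of $w$ not contained in any wave. Subtracting the last identity from $Kw=B^{-1}(\varphi-w)$ shows that $Ku=-B^{-1}u+O(\mu^2)$, and likewise for $\tilde u$. With (8) and (21) we get

$$\|W\|_K\le C\mu,\qquad\|u\|_K\le C\delta\mu,\qquad\|\tilde u\|_K\le Cn_0^{-1/2}\mu .\tag{24}$$

Now take two waves $a,a'$, with wave vectors $\xi,\xi'$ and roots $z,z'$. We have $\hat p(z)=1+\mu\beta(\xi)z$, $\hat p(z')=1+O(\mu)$ and $\hat p(z+z')=\hat p(z)\hat p(z')+O(\mu^2)$. Hence

$$\frac1\mu\,\mathbb E\Big[e^{-z'\Theta}\,\frac{1-e^{-z\Theta}}z\Big]=\frac{\hat p(z')-\hat p(z+z')}{\mu z}=-\beta(\xi)+O(\mu).$$

So the value of $Q$ on this ordered pair is

$$-\hat J(\xi)\beta(\xi)b(\xi')\,aa'\,e^{i(\xi+\xi')\cdot x},\tag{25}$$

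up to an error $O(\mu^3\varphi_\xi\varphi_{\xi'})$.

Let $\varphi_1$ be the sum of the terms (25) over the pairs with $\xi+\xi'\ne0$ that contain at least one network wave. What remains of $Q(w,w)$ is $Q(u,u)+Q(W,\tilde u)+Q(\tilde u,W)$. By (22) and (24), for $\tau\ge0$,

$$\varphi=\varphi_1+\varphi_2,\qquad\|\varphi_2\|\le\epsilon_1\mu^2,\qquad\epsilon_1=C(\delta^2+n_0^{-1/2}).\tag{26}$$

We set $\varphi_2=0$ for $\tau<0$.

**Nonresonant products.** A product $aa'$ in $\varphi_1$ drives the waves with wave vector $\xi+\xi'$. Let $z''$ and $c''$ be the root and residue of one of them. By (9) and Lemma 3,

$$|z+z'-z''|\ge c\mu,\qquad c=c(n_0)>0,$$

unless the three waves are $a_p$, $a_q$ and $a_{p+q}$ in the network. Indeed, the gap is of order one if the indices do not add up. If they do, it is $2\pi\mu$ times the absolute value of (18), up to $O(\mu^2)$.

In the nonresonant case put $\psi=c''aa'/(z+z'-z'')$. By (23),

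$$\psi=O(\mu^2\varphi_\xi\varphi_{\xi'}),\qquad\partial_\tau\psi=z''\psi+c''aa'+O(\mu^4\varphi_\xi\varphi_{\xi'}).\tag{27}$$

Since $\operatorname{Re}z''\le-\mu^2$, the response of that wave to $aa'$ is $O(\mu^2\varphi_\xi\varphi_{\xi'})$, uniformly in time. These bounds are summable in $\xi$ and $\xi'$.

**Closing the estimates.** The field $u$ is obtained from $\varphi$ by convolving each Fourier coefficient with $H_{b(\xi)}$, with the network poles removed. These measures have total variation at most $C/\mu$. So $\varphi_2$ contributes at most $C\epsilon_1\mu$ to $\|u\|$.

The rest, $\varphi-\varphi_2$, contributes at most $Cn_0^{-1/2}\mu$ through $\tilde H$. Through the waves outside the network it contributes $O(\mu^2)$, by (27) and the explicit past. Thus

$$\|u\|\le C(\delta^2+n_0^{-1/2})\mu+O(\mu^2)\le\delta\mu/2$$

for small $\delta$, large $n_0$ and small $\mu$.

For a network wave, subtract from $a_e$ the functions $\psi$ of all nonresonant products that drive it, with their coefficients from (25). This changes $U$ to $\tilde U=U+O(\mu)$. By (25), the resonant products contribute to $\hat\varphi(\xi(e))$ the amount

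$$-\mu^2e^{i\nu(e)\tau}\sum_{p+q=e}g_pU_pU_q+O(\mu^3).$$

Here we used $\hat J\beta^2=g_p+O(\mu)$ at $\xi(p)$. Combining this with (9), (19), (26) and (27), we find

$$\Big|\frac{d\tilde U_e}{ds}+(\gamma_e+id_e)\tilde U_e+i\,n(e)\sum_{p+q=e}g_p\tilde U_p\tilde U_q\Big|\le C\epsilon_1+O(\mu).\tag{28}$$

This is (11) with an arbitrarily small error. The set $\iota(\mathbb B)$ is a compact subset of $\operatorname{int}\mathcal D$, so $\tilde U(0)\in\mathcal D$. As $\mathcal D$ is a trap, $\tilde U$ remains in it, and $|U|<M_1$. All three bounds in (21) are therefore strict, and they hold for all time.

**End of the proof.** By (6) and (21), $v_k/\bar v_k=1+O(\mu)$ uniformly, and

$$\Big|\frac{\hat v_k(\xi(e),t)}{\bar v_k}-\mu\beta_e\tilde U_e\,e^{i\nu(e)\tau}\Big|\le2\delta\mu,\qquad\frac{d\tau}{dt}=\mu\,(1+O(\mu^2)).\tag{29}$$

Take $\xi_i=\xi(e^i)$, $a_i=\alpha_i(\mu\beta_{e^i}\bar v_k)^{-2}$, $a_i'=\alpha_i'$ and $t_0=(2\pi c\mu^3)^{-1}$. Here $c$ is the constant in the definition of simulation.

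For small $\delta$, the Proposition and (29) give $|Y-X(\tilde U)|\le\eta_1$, and in particular $Y\in\mathbb B$. By (28), the derivative of $X(\tilde U)$ with respect to $t/t_0$ is within $2\eta_1$ of $f(X(\tilde U))$. Gronwall's inequality gives (2), by the choice of $\eta_1$. Property (b) follows from $X(\iota(y))=(1-2\eta_1)y$.

On $\mathcal D$ the modulus $|U_{e^i}|$ is bounded below, so (29) gives (4). The argument of $\tilde U_{e^i}$ has bounded derivative in $s$. Hence the argument of $\hat v_k(\xi_i,t)$ grows at the mean rate $2\pi n(e^i)\mu(1+O(\mu))>0$. ∎

**Proof of the Corollary.** Take a countable family of inward fields that is uniformly dense among the inward fields, for every $N$. Fix one member, an accuracy $1/j$ and an integer $k_1$. By the Theorem, the kernels that reproduce this field for some $k\ge k_1$, with $\lambda=1+k^{-1/2}$, contain a dense open subset of the complete space $\mathcal J$. Intersect these countably many sets. By Gronwall's inequality, reproducing a field close enough to $f$, with high enough accuracy, implies reproducing $f$ to accuracy $\eta$. ∎

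### Illustrative Examples

In each example $\eta$ is small, and $k$, $J$, $\lambda$ are as in the Theorem.

**Coexisting rhythms.** Let $N=1$, and let $f$ have $m$ hyperbolic sinks. By (2), a solution in $\mathcal U$ whose $Y$ starts near one of them stays near it forever. By (b), each sink is obtained from a nonempty open set of initial states. So any prescribed number of distinct persistent rhythms can coexist with the linearly stable sustaining state.

**A slow rhythm modulating a fast one.** Let $N=2$, and let $f$ have an attracting hyperbolic cycle. For an open set of initial states, $Y$ circulates near this cycle forever. The activity then oscillates on the time scale $k^{1/2}$, while its envelope oscillates on the scale $k^{3/2}$.

**Chaos.** Let $h$ be a Smale horseshoe map of a disc. Thus there are a square and two disjoint vertical strips $V_0,V_1$ in it. Each strip is mapped onto a horizontal band that lies strictly between the top and bottom of the square and protrudes on both sides. Choose an inward $f$ in $\mathbb R^3$ which, in a solid torus, rotates the angle $\vartheta$ at unit speed and has return map $h$.

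We claim that every sequence $i_0,i_1,\ldots\in\{0,1\}$ is realized by a solution of (1), in the sense that $Y$ passes through $V_{i_j}$ on its $j$th circuit. We use the stretching argument for topological horseshoes [9].

Measure time in units of $t_0$. By (2), the average $\int_t^{t+1}\vartheta(Y(t'))\,dt'$ has derivative close to $1$ while $Y$ remains well inside the torus. So the times at which this average equals $2\pi j+\frac12$, $j\ge1$, depend continuously on the initial state. Let $y_j$ be the disc coordinate of $Y$ at these times, and $y_0$ its initial value. Then $|y_{j+1}-h(y_j)|\le C\eta$.

By (b), there is a path of initial states along which $y_0$ crosses the square horizontally. If $y_j$ crosses the square along a path, then it crosses $V_{i_j}$ along a closed subpath. Along that subpath $y_{j+1}$ crosses the square again. The resulting nested subpaths have a common point, which proves the claim.

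## 7. Conclusions

For large $k$, the alternative between extinction and convergence to the sustaining state, which holds for uniform solutions and for $k=1$, fails on open sets of kernels, parameters and initial states. This happens in every dimension and arbitrarily close to every finite-range kernel. Inhibition is not needed for rhythms, multistability or horseshoes. The kernels $J_k$ and the states $v^y$ are smooth, and the latter are positive. They are therefore of the kind for which [4] derives (1) from the lattice system on bounded macroscopic time intervals.

The result has definite limits. The oscillations have relative size $k^{-1/2}$, and we have not estimated how large $k$ must be. The kernel is tuned to $k$, and the Corollary says nothing about any particular kernel, such as the step function used in the simulations of [3]. The stability we prove is that solutions remain trapped and follow the prescribed field. We do not claim convergence to an exact periodic orbit.

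It would be interesting to know the smallest $k$ for which persistent rhythms occur, and whether they can have amplitude of order one. The conjectures of [3] on spreading and on traveling fronts in infinite space are not decided here.
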